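# Unbiased Variance Estimation for Subsampled Ensembles beyond the Square-Root Barrier: Ratio Consistency and Its Sharp Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of a subsampled ensemble, such as a random forest, has an exactly unbiased estimator whenever the subsample size $k$ is at most half the sample size $n$. Ratio consistency of this estimator has been proved for $k=o(n^{1/2-\epsilon})$, and larger subsamples were left open. We show that for $k\le n^\beta$, with any $\beta<1$, asymptotic normality of the ensemble implies ratio consistency. The only side condition is that the variance of a single learner exceeds that of the ensemble by at most a polynomial factor. Under mild conditions on the responses, this is automatic for regression forests, honest or not, in any dimension. Neither higher moments nor a dominant linear term is needed. The implication fails for every $k=n^{1-o(1)}$, and a joint normality condition restores it up to $k=n/2$. We also show that normality is equivalent to concentration of the jackknife, which extends Raikov's theorem to U-statistics of growing order.

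## 1 Introduction

A normal confidence interval for a random forest prediction [1] needs a central limit theorem and a variance estimate whose ratio to the true variance tends to one. A forest that averages trees over subsamples of size $k$ is a U-statistic whose order grows with $n$. This view has produced central limit theorems, first for $k=o(\sqrt n)$ [2] and later for larger subsamples [3, 4]. The larger sizes matter because small subsamples can leave a bias that exceeds the standard error [3].

The jackknife and the infinitesimal jackknife are known to be consistent in regimes where the linear Hoeffding term dominates the variance [3, 5]. Otherwise the jackknife is biased upward [6]. For $k\le n/2$ there is also an exactly unbiased estimator [7]. Xu, Zhu and Shao [8] made it practical through matched subsamples and proved its ratio consistency for $k=o(n^{1/2-\epsilon})$, under further assumptions on the kernel. They identify the gap between this range and the sizes used in practice as an open issue.

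We close this gap. For $k\le n^\beta$, under a polynomial lower bound on the variance, we prove that the unbiased estimator is ratio consistent whenever the standardized ensemble is asymptotically normal. Thus any central limit theorem in this range, however it is obtained, can be studentized. This includes cases in which the jackknife is inconsistent. We also show that the range is sharp, and give a sufficient condition beyond it.

For $k=1$, the equivalence between normality and concentration of a sum of squares is due to Raikov [9]. An analogue holds in a single Wiener chaos [10], and de Jong's theorem treats a single Hoeffding order under fourth-moment conditions [11, 12]. Our setting mixes several orders and assumes only second moments. The proof uses polarization, as in decoupling theory [13], and a characteristic-function form of Stein's method [14]. Its main new step replicates a block of observations to show that a nearly bounded symmetric statistic of fixed degree is nearly constant. Related rigidity results are known on the discrete cube [15].

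Section 2 fixes notation. Section 3 proves the consistency theorems and treats finite ensembles. Section 4 gives applications and the sharpness result. Appendix A contains the finite-sample algebra.

## 2 Background

### 2.1 Hoeffding components

Let $Z_1,Z_2,\dots$ be i.i.d. Their law, and all kernels and statistics below, may depend on $n$. Limits are taken as $n\to\infty$. We write $(x)_d=x(x-1)\cdots(x-d+1)$, and $N$ denotes a standard normal variable.

For an integrable function $G$ of finitely many observations, put $E_IG=\mathbb E[G\mid Z_i,\ i\in I]$. Its Hoeffding decomposition is
$$G=\sum_AG_A,\qquad G_A=\sum_{I\subset A}(-1)^{|A\setminus I|}E_IG,\qquad E_IG=\sum_{A\subset I}G_A .$$
We say that $G$ has *degree at most $r$* if $G_A=0$ for $|A|>r$. Equivalently, $G$ is a sum of integrable functions of at most $r$ observations each. Define
$$G_d=\sum_{|A|=d}G_A,\qquad \nabla_AG=\sum_{A'\supset A}G_{A'},\qquad \Gamma_j(G)=\sum_{|A|=j}(\nabla_AG)^2 .$$
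In particular, $\nabla_iG$ is $G$ minus its average over $Z_i$.

### 2.2 Subsampled ensembles and their variance estimators

Let $1\le k\le n/2$, and let $h$ be a symmetric function of $k$ observations with mean $\theta$ and variance $\sigma^2\in(0,\infty)$. Write $h(S)$ for its value on the observations indexed by $S$. The ensemble and its variance are
$$U=\binom nk^{-1}\sum_{S\subset[n],\,|S|=k}h(S),\qquad V=\operatorname{Var}U .$$
By symmetry, $h(S)=\theta+\sum_{d=1}^kh_d(S)$ with $h_d(S)=\sum_{A\subset S,|A|=d}g_d(Z_A)$. Put $\sigma_d^2=\operatorname{Var}h_d$ and $\rho_d=(k)_d/(n)_d$. Then
$$U_d=\rho_d\sum_{A\subset[n],\,|A|=d}g_d(Z_A),\qquad V_d:=\operatorname{Var}U_d=\rho_d\sigma_d^2,\qquad V=\sum_{d\ge1}V_d. \tag{1}$$
Terms of order greater than $k$ are zero.

Learners on disjoint subsamples are independent, so
$$\widehat V=U^2-\binom nk^{-1}\binom{n-k}k^{-1}\sum_{S\cap S'=\emptyset}h(S)h(S') \tag{2}$$
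is unbiased for $V$ [7, 8]. The jackknife estimator is
$$\widehat V_{\rm J}=\frac{n-1}n\sum_{i=1}^n(U-U_{-i})^2, \tag{3}$$
where $U_{-i}$ averages over subsamples that avoid $i$. Both estimators are unchanged when a constant is added to $h$.

### 2.3 Functions on subsets

Equip functions on the $d$-subsets of $[n]$ with the Euclidean norm $|\cdot|$. For $d\le k$, let $(W_{dk}a)(S)=\sum_{A\subset S,|A|=d}a(A)$. We use the following standard facts about the Johnson scheme [16].

**Lemma 1.** *For $d\le n/2$, the functions on $d$-subsets split into orthogonal, permutation-invariant spaces $\mathcal E_{d,0},\dots,\mathcal E_{d,d}$ of dimensions $m_j=\binom nj-\binom n{j-1}$, where $\mathcal E_{d,0}$ consists of the constants. For $j\le d\le k\le n/2$, the map $W_{dk}$ sends $\mathcal E_{d,j}$ onto $\mathcal E_{k,j}$ and multiplies squared norms by*
$$\binom{k-j}{d-j}\binom{n-d-j}{k-d}.$$
*The operator that averages over the $k$-sets disjoint from a given $k$-set acts on $\mathcal E_{k,j}$ as the scalar $(-1)^j(k)_j/(n-k)_j$.*

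We write $\Pi_j$ for the orthogonal projection onto the $j$th space.

## 3 Ratio consistency of the unbiased variance estimator

### 3.1 Exact decomposition of the estimator

Regard $S\mapsto h(S)$ as a random function on $k$-subsets, and define the nonnegative quadratic forms
$$J_j(h)=\frac{(k)_j}{(n-k)_j}\binom nk^{-1}|\Pi_jh|^2 .$$
They give an alternating expansion, similar to the iterated jackknife expansions of the variance [17].

**Proposition 2.** *We have*
$$\widehat V=\sum_{j=1}^k(-1)^{j+1}J_j(h),\qquad J_1(h)=\widehat V_{\rm J},\qquad \mathbb EJ_1(h)=\sum_d\frac{d(n-1)}{n-d}V_d, \tag{4}$$
$$\sum_{j\ge1}\mathbb EJ_j(h)\le\sum_d\frac{(n)_d}{(n/2)_d}V_d\le\sum_d\Big(\frac{2k}n\Big)^d\sigma_d^2 . \tag{5}$$
*Moreover, $J_j(h_d)=0$ for $j>d$. For fixed $1\le j\le d$ and all large $n$,*
$$J_j(h_d)\le2\,\Gamma_j(U_d). \tag{6}$$

The proof is in Appendix A. Inequality (5) holds for all $k\le n/2$, and will let us discard the high orders using second moments only.

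### 3.2 Replication of blocks

Call $G'$ *$C$-derived from $G$* if $G'=\sum_\alpha c_\alpha G^\alpha$ is a finite sum with $\sum_\alpha|c_\alpha|\le C$, where each $G^\alpha$ is obtained from some $E_IG$ by injectively relabelling the observations. This relation is transitive, and the constants multiply. For every convex nondecreasing $\phi:[0,\infty)\to[0,\infty)$,
$$\mathbb E\phi(|G'|)\le\mathbb E\phi(C|G|),\qquad
\mathbb E\phi\big(\Gamma_1(G')^{1/2}\big)\le\mathbb E\phi\big(C\,\Gamma_1(G)^{1/2}\big). \tag{7}$$
Both follow from the triangle and Jensen inequalities. For the second, note that $\Gamma_1(G)^{1/2}$ is the Euclidean norm of $(\nabla_iG)_i$ and that $\nabla_i$ commutes with $E_I$. Below, $C_r$ depends only on $r$.

**Lemma 3.** *Let $G$ have degree at most $r$ in $q$ independent variables, each of which may be a block of observations. Put $T_xG=\sum_A(\prod_{i\in A}x_i)G_A$. For $a,y\in[-1,1]^q$, every coefficient of the polynomial $t\mapsto T_{a+ty}G$ is $C_r$-derived from $G$. In particular, this holds for*
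$$G_d\qquad\text{and}\qquad\sum_{|A|=j}\Big(\prod_{i\in A}y_i\Big)\nabla_AG .$$

*Proof.* For $x\in[0,1]^q$, $T_xG$ is the average of $E_IG$ over a random set $I$ that contains each $i$ independently with probability $x_i$. It is therefore $1$-derived from $G$.

For $x\in[-2,2]^q$, let $x(s)=\frac12\mathbf 1+s(x-\frac12\mathbf 1)$. This lies in $[0,1]^q$ for $0\le s\le1/5$, and $T_{x(s)}G$ is a polynomial of degree at most $r$ in $s$. Lagrange interpolation at $r+1$ fixed points of $[0,1/5]$ shows that its value $T_xG$ at $s=1$ is $C_r$-derived from $G$.

A second interpolation, at fixed points $t\in[0,1]$, gives the coefficients of $T_{a+ty}G$. The special cases are $(a,y)=(0,\mathbf 1)$ and $a=\mathbf 1$. ∎

Now let $G$ be symmetric in $Z_1,\dots,Z_n$ and of degree at most $r$. Its components have the form $G_A=f_{|A|}(Z_A)$, so we may define $G(I)=\sum_{A\subset I,|A|\le r}f_{|A|}(Z_A)$ for every finite $I\subset\mathbb N$.

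Fix an integer $L$ and a block $B\subset[n]$ with $|B|\le\lceil n/L\rceil$. Put $I=[n]\setminus B$ and $B_1=B$. Let $B_2,\dots,B_L$ be disjoint sets of size $|B|$ outside $[n]$, and set
$$D_l=G(I\cup B_l)-G(I). \tag{8}$$
Then $D_1=G-E_IG$, and the $D_l$ are conditionally i.i.d. given $Z_I$.

**Lemma 4.** *If $n\ge\max(2r,L)$, then $\sum_{l=1}^LD_l$ is $C_r$-derived from $G$. The constant does not depend on $L$.*

*Proof.* The set $\Omega=I\cup B_1\cup\dots\cup B_L$ has at most $3n$ elements. Split it into $6r$ parts, each of size at most $n/r$. As a function of these parts, $G(\Omega)$ has degree at most $r$. Its Hoeffding decomposition over the parts writes it as a signed sum of at most $C_r$ terms $G(I')$, where $I'$ is a union of at most $r$ parts. Since $|I'|\le n$, each such term is a relabelled conditional expectation of $G$. Hence $G(\Omega)$ is $C_r$-derived from $G$.

Next regard $G(\Omega)$ as a function of the blocks $I,B_1,\dots,B_L$. The coefficient of $t$ in $T_{(1,t,\dots,t)}G(\Omega)$ is $\sum_lD_l$, so Lemma 3 applies. ∎

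For any conditionally i.i.d. real variables $R_1,\dots,R_L$, Jensen's inequality gives
$$\mathbb P(R_1>t)^L\le\mathbb P(R_1>t,\dots,R_L>t)\le\mathbb P\Big(\sum_lR_l>Lt\Big). \tag{9}$$
We always let $n\to\infty$ with $L$ fixed, and only then let $L\to\infty$.

Call a sequence of integrable variables $Q=Q_n$ *nearly bounded* if $\mathbb E(|Q|-K)_+\to0$ for some constant $K>0$. Such sequences are uniformly integrable. The property is preserved by finite sums, by pointwise domination, and by changes that tend to zero in $L^1$.

**Proposition 5.** *If $Q$ is symmetric in $Z_1,\dots,Z_n$, has degree at most a fixed $r$, and is nearly bounded, then $\mathbb E|Q-\mathbb EQ|\to0$.*

*Proof.* Partition $[n]$ into $L$ blocks of size at most $\lceil n/L\rceil$. For one block $B$, form (8) with $G=Q$. By Lemma 4 and (7),
$$\mathbb E\Big(\Big|\sum_lD_l\Big|-C_rK\Big)_+\le C_r\,\mathbb E(|Q|-K)_+\to0 .$$
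Applying (9) to $D_l$ and to $-D_l$ gives $\mathbb P(|D_1|>2C_rK/L)\to0$.

Let $Q'$ be $Q$ clipped to $[-K,K]$, so that $\mathbb E|Q-Q'|\to0$. The variable $Q'-E_{[n]\setminus B}Q'$ is bounded by $2K$ and differs from $D_1$ by $o(1)$ in $L^1$. The Efron–Stein inequality [6] over the $L$ blocks therefore gives
$$\limsup_n\operatorname{Var}Q'\le\limsup_n\sum_B\mathbb E\big(Q'-E_{[n]\setminus B}Q'\big)^2\le\frac{4C_r^2K^2}L .$$
Let $L\to\infty$. ∎

### 3.3 Normality and bounded sums of squares

In this subsection $r$ is fixed, and $F=F_n$ is symmetric in $Z_1,\dots,Z_n$ and of degree at most $r$, with $\mathbb EF=0$ and $\mathbb EF^2\to1$. Put $\mu=\max_i|\nabla_iF|$. Let $\varepsilon_i$ be independent random signs, independent of the data. When a derived variable depends on these signs, we apply (7) for each choice of signs and then average.

**Proposition 6.** *If $F\Rightarrow N$, then $\Gamma_1(F)$ is nearly bounded.*

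*Proof.* For any sequence $G'$ that is $C_r$-derived from $F$ and any $u\ge1$, (7) gives
$$\mathbb P(|G'|>u)\le\mathbb E(C_r|F|-u+1)_+\to\mathbb E(C_r|N|-u+1)_+ .$$
Thus there are constants $C\ge1$ and $c>0$, depending only on $r$, such that
$$\limsup_n\mathbb P(|G'|>u)\le Ce^{-cu^2}\qquad(u>0). \tag{10}$$

*Step 1: $\mu\to0$ in probability.* Partition $[n]$ into $L$ blocks as before, and form (8) for $F$ and a block $B$. Lemma 4, (9) and (10) give
$$\limsup_n\mathbb P(|D_1|>t)\le2\big(Ce^{-cL^2t^2}\big)^{1/L}\le2Ce^{-cLt^2}. \tag{11}$$
For $i\in B$ we have $\nabla_iF=\nabla_iD_1$. By Lemma 3, $H_B=\sum_{i\in B}\varepsilon_i\nabla_iF$ is $C_r$-derived from $D_1$. Given the data, $|H_B|\ge\max_{i\in B}|\nabla_iF|$ with probability at least $1/2$, as one sees by flipping the sign of a largest term. Hence, for $\delta>0$,
$$\mathbb P\Big(\max_{i\in B}|\nabla_iF|>\delta\Big)\le\frac4\delta\,\mathbb E\Big(|H_B|-\frac\delta2\Big)_+\le\frac{4C_r}\delta\int_{\delta/(2C_r)}^\infty\mathbb P(|D_1|>t)\,dt .$$
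The integrand is at most $\mathbb EF^2/t^2$, so the reverse Fatou lemma applies. By (11) and a union bound over the blocks,
$$\limsup_n\mathbb P(\mu>\delta)\le\frac{8CC_rL}\delta\int_{\delta/(2C_r)}^\infty e^{-cLt^2}dt .$$
This tends to zero as $L\to\infty$.

*Step 2: the limit points of $\Gamma_1(F)$ are bounded.* The sequence is tight, because $\mathbb E\Gamma_1(F)\le r\,\mathbb EF^2$. Suppose that $\Gamma_1(F)\Rightarrow\gamma$ along a subsequence. Let $H=\sum_i\varepsilon_i\nabla_iF$. Its conditional characteristic function satisfies
$$\Big|\prod_i\cos(t\nabla_iF)-e^{-t^2\Gamma_1(F)/2}\Big|\le t^4\mu^2\,\Gamma_1(F)\to0$$
in probability. Thus $H\Rightarrow\sqrt\gamma\,N$, with $N$ independent of $\gamma$.

By Lemma 3 and (10), $\mathbb P(\sqrt\gamma\,|N|>u)\le Ce^{-cu^2}$ for all $u>0$. The left side is at least $\mathbb P(\gamma>1/c)\,\mathbb P(|N|>u\sqrt c)$. Letting $u\to\infty$ forces $\gamma\le1/c$ almost surely. Consequently $\mathbb P(\Gamma_1(F)>2/c)\to0$ along the whole sequence.

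*Step 3: uniform integrability.* Since $F\Rightarrow N$ and $\mathbb EF^2\to1$, the sequence $F^2$ is uniformly integrable. Also $\Gamma_1(F)=\mathbb E_\varepsilon H^2$, so for $t\ge0$,
$$\mathbb E(\Gamma_1(F)-t)_+\le\mathbb E(H^2-t)_+\le\mathbb E(C_r^2F^2-t)_+ .$$
Hence $\Gamma_1(F)$ is uniformly integrable. With Step 2, this gives $\mathbb E(\Gamma_1(F)-2/c)_+\to0$. ∎

**Proposition 7.** *If $\Gamma_1(F)$ is nearly bounded, then $\Gamma_j(F_d)$ is nearly bounded for all $1\le j\le d\le r$, and $F\Rightarrow N$.*

*Proof.* Suppose $\mathbb E(\Gamma_1(F)-K)_+\to0$. If $G'$ is $C$-derived from $F$, then (7) gives
$$\mathbb E\big(\Gamma_1(G')-C^2K\big)_+\le C^2\,\mathbb E\big(\Gamma_1(F)-K\big)_+\to0 . \tag{12}$$
By Lemma 3, this applies to $G^\varepsilon=\sum_{|A|=j-1}(\prod_{i\in A}\varepsilon_i)\nabla_AF_d$. Moreover,
$$\mathbb E_\varepsilon\Gamma_1(G^\varepsilon)=\sum_i\sum_{|A|=j-1}(\nabla_{A\cup\{i\}}F_d)^2\ge\Gamma_j(F_d).$$
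Jensen's inequality now proves the first claim.

Next form (8) for $F$, and put $R_l=\sum_{i\in B_l}(\nabla_iD_l)^2$. These variables are conditionally i.i.d., and
$$\sum_lR_l\le\Gamma_1\Big(\sum_lD_l\Big),\qquad R_1=\sum_{i\in B}(\nabla_iF)^2 .$$
Lemma 4, (9) and (12) give $\mathbb P(R_1>2C_r^2K/L)\to0$. A union bound over $L$ blocks, followed by $L\to\infty$, shows that $\mu\to0$ in probability.

Let $\widetilde F=\sum_dF_d/d$, so that $F=\sum_i\nabla_i\widetilde F$. The statistic $Q=\sum_i\nabla_i\widetilde F\,\nabla_iF$ is symmetric, has degree at most $2r$, and has mean $\mathbb EF^2$. It is nearly bounded by (12), since $|Q|\le\Gamma_1(\widetilde F)+\Gamma_1(F)$. Proposition 5 gives $Q\to1$ in $L^1$.

The variable $F-\nabla_iF$ does not depend on $Z_i$, and $\nabla_i\widetilde F$ has mean zero in $Z_i$. Therefore
$$\mathbb E[Fe^{\mathrm itF}]=\sum_i\mathbb E\big[\nabla_i\widetilde F\;e^{\mathrm itF}(1-e^{-\mathrm it\nabla_iF})\big]=\mathrm it\,\mathbb E[Qe^{\mathrm itF}]+e_n(t).$$
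From $|1-e^{-\mathrm iu}-\mathrm iu|\le2|u|\min(|u|,1)$ and uniform integrability,
$$|e_n(t)|\le2|t|\,\mathbb E\big[\min(|t|\mu,1)\,(\Gamma_1(\widetilde F)+\Gamma_1(F))\big]\to0 .$$
The characteristic function $\varphi_n$ of $F$ thus satisfies $\varphi_n'(t)+t\varphi_n(t)\to0$, boundedly on compact intervals. Integrating $(e^{t^2/2}\varphi_n)'$ gives $\varphi_n(t)\to e^{-t^2/2}$. ∎

### 3.4 The consistency theorem

We assume that, for some fixed $r\ge1$,
$$\sum_{d>r}(2k/n)^d\,\sigma_d^2=o(V). \tag{D}$$
The left side is at most $(2k/n)^{r+1}\sigma^2$. Hence **(D) holds whenever $k\le n^\beta$ and $\sigma^2\le n^aV$**, for constants $\beta<1$ and $a<\infty$: take $r>a/(1-\beta)$. The estimator does not need to know $r$.

**Theorem 8.** *Let $k\le n/2$ and assume (D). The following are equivalent:*

- *(a) $(U-\theta)/\sqrt V\Rightarrow N$;*
- *(b) $\widehat V_{\rm J}/\mathbb E\widehat V_{\rm J}\to1$ in probability;*
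- *(c) $\sum_{j\ge1}\mathbb E|J_j(h)-\mathbb EJ_j(h)|=o(V)$.*

*When they hold,*
$$\mathbb E\Big|\frac{\widehat V}V-1\Big|\to0,\qquad\frac{U-\theta}{\widehat V^{1/2}}\Rightarrow N,\qquad\mathbb E\Big|\frac{\widehat V_{\rm J}}V-\sum_{d\le r}d\,\frac{V_d}V\Big|\to0 . \tag{13}$$
*In particular, the jackknife is then ratio consistent if and only if $V_1/V\to1$.*

The studentized statistic may be defined arbitrarily on $\{\widehat V\le0\}$, whose probability tends to zero.

*Proof.* Normalize $\theta=0$ and $V=1$. Put $h'=\sum_{d\le r}h_d$ and $F=\sum_{d\le r}U_d$. By (1), (5) and (D),
$$\mathbb E(U-F)^2\to0,\qquad\sum_j\mathbb EJ_j(h-h')\to0,\qquad\sum_j\mathbb EJ_j(h')=O(1).$$
Each $J_j$ is a nonnegative quadratic form, so the Cauchy–Schwarz inequality gives
$$\sum_j\mathbb E|J_j(h)-J_j(h')|\to0 . \tag{14}$$

*(a) implies (c).* By Propositions 6 and 7, each $\Gamma_j(U_d)$ with $j\le d\le r$ is nearly bounded. By (6), so is
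$$J_j(h')\le r\sum_{d=j}^rJ_j(h_d).$$
The statistic $J_j(h')$ is symmetric and has degree at most $2r$. Proposition 5 gives $\mathbb E|J_j(h')-\mathbb EJ_j(h')|\to0$. Since $J_j(h')=0$ for $j>r$, (14) yields (c).

*(c) implies (b).* This follows from $\mathbb EJ_1(h)\ge V$.

*(b) implies (a).* The ratio in (b) is nonnegative with mean one, so it converges in $L^1$. Since $\mathbb EJ_1(h)=O(1)$, (14) shows that $J_1(h')$ is nearly bounded. The leave-one-out ensemble for $h'$ is
$$F_{-i}=\sum_{d\le r}\frac n{n-d}\,(F_d-\nabla_iF_d).$$
Hence
$$F-F_{-i}-\nabla_iF=-\sum_{d\le r}\frac d{n-d}(F_d-\nabla_iF_d),$$
which has second moment $O(n^{-2})$. By (3), $\Gamma_1(F)$ is at most $4J_1(h')$ plus a nonnegative term of mean $O(1/n)$. It is therefore nearly bounded, and Proposition 7 gives (a).

Finally, (13) follows from (c), (4), (14) and Slutsky's lemma. ∎

### 3.5 Finite ensembles and subsamples up to $n/2$

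Let $T$ be a randomized base learner with total variance $\tau^2<\infty$, and let $h$ be its average over the random seed. The matched-sample scheme of [8] draws $R$ independent groups. Each group consists of $M$ uniformly chosen disjoint subsamples, where $2\le M\le n/k$. With outputs $T_{ba}$ computed from independent seeds, it returns
$$\bar T=\frac1{RM}\sum_{b,a}T_{ba},\qquad\widehat V_R=\bar T^2-\frac1{RM(M-1)}\sum_b\sum_{a\ne a'}T_{ba}T_{ba'} .$$

**Proposition 9.** *We have*
$$\mathbb E(\bar T-U)^2\le\frac{\tau^2}{MR},\qquad\mathbb E|\widehat V_R-\widehat V|\le\frac{5\tau^2}{M\sqrt R}.$$
*Hence the first two conclusions of (13) carry over to $(\bar T,\widehat V_R)$ when $R\gg(\tau^2/(MV))^2$.*

*Proof.* Take $\theta=0$. Given the data, the groups are i.i.d. The mean of a group has conditional expectation $U$, and its average pair product has conditional expectation $U^2-\widehat V$.

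Unconditionally, the outputs within a group are i.i.d. These two group statistics therefore have second moments $\tau^2/M$ and $2\tau^4/(M(M-1))$. This proves the first bound and shows that $V\le\tau^2/M$. It also bounds the $L^2$ error of the averaged pair products by $2\tau^2/(M\sqrt R)$. Finally,
$$\mathbb E|\bar T^2-U^2|\le2\sqrt{\frac{V\tau^2}{MR}}+\frac{\tau^2}{MR}\le\frac{3\tau^2}{M\sqrt R}.\qquad∎$$

When $k$ is proportional to $n$, unboundedly many orders can contribute and (D) can fail. Joint normality then suffices.

**Theorem 10.** *Let $k\le n/2$ and $\sigma^2=O(V)$. Suppose that, for every fixed $q$ and all sequences of $k$-sets $S_1,\dots,S_q\subset[n]$, every limit law of $((h(S_a)-\theta)/\sigma)_{a\le q}$ is Gaussian with standard normal marginals. Then $\mathbb E|\widehat V/V-1|\to0$ and $(U-\theta)/\widehat V^{1/2}\Rightarrow N$.*

*Proof.* Normalize $\theta=0$ and $\sigma=1$. Since $V\le k/n$, the ratio $k/n$ is bounded away from zero, and we may pass to a subsequence with $V\to v\in(0,1/2]$. Use Proposition 9 with $T=h$, $M=2$ and $R$ fixed.

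With probability tending to one, all subsamples in different groups overlap in $s$ points with $|s-k^2/n|\le n^{2/3}$. The other choices of subsamples are negligible, since $\mathbb E|\widehat V_R|\le2$ for each fixed choice. At such an overlap, the covariance is
$$\sum_d\sigma_d^2\,\frac{(s)_d}{(k)_d}=V+o(1).$$
Indeed, $(s)_d/(k)_d-\rho_d\to0$ for each $d$, and both terms are eventually at most $(2/3)^d$.

For any sequence of such choices, the squared outputs are uniformly integrable. The outputs therefore converge to the Gaussian vector with unit variances, covariance $0$ within groups and covariance $v$ across groups.

Put $A_b=(T_{b1}+T_{b2})/2$ and $C_b=(T_{b1}-T_{b2})/2$. Then
$$\widehat V_R=\frac1R\sum_bC_b^2-\frac1R\sum_b(A_b-\bar A)^2 .$$
In the limit, the $C_b$ are i.i.d. $\mathcal N(0,\frac12)$. The $A_b$ are a common $\mathcal N(0,v)$ variable plus i.i.d. $\mathcal N(0,\frac12-v)$ variables. Hence $\limsup_n\mathbb E|\widehat V_R-v|=O(R^{-1/2})$, and $\bar T\Rightarrow\mathcal N(0,v+(\frac12-v)/R)$. Apply Proposition 9 and let $R\to\infty$. ∎

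Neither $U$ nor $\widehat V$ changes if $h$ is replaced by its own ensemble on $\lfloor n/2\rfloor$ observations. For any $k$, it is therefore enough to check the hypotheses of Theorem 10 for that half-sample ensemble.

## 4 Consequences under different subsampling regimes

### 4.1 Forests and learning curves

**Case A: General regression forests ($k\le n^\beta$).** Let $Z=(X,Y)$, with $X$ in an arbitrary space. Assume that, for constants $C,\alpha>0$,
$$\mathbb EY^2\le C,\qquad d_{\rm TV}\big(\mathcal L(X,Y+c),\mathcal L(X,Y)\big)\le Cc^\alpha\quad(0<c\le1). \tag{15}$$
The second condition holds, for example, when the noise is additive, independent of $X$, and has a fixed density of bounded variation.

Let $T$ be a prediction at a query point. Assume that $T$ lies in the range of the training responses, and that adding $c$ to all responses adds $c$ to $T$. CART trees have both properties, at any depth and with any feature subsampling.

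**Corollary 11.** *For such a learner, (15) and $k\le n^\beta$ with $\beta<1$ imply (D). Hence, if $(U-\theta)/\sqrt V\Rightarrow N$, then $\widehat V/V\to1$ in $L^1$. Polynomially many trees suffice for the same conclusion about $\widehat V_R$.*

*Proof.* We have $\sigma^2\le\tau^2\le\mathbb E\max_{i\le k}Y_i^2\le Ck$. Put $c=(3Cn)^{-1/\alpha}$. Shifting all $n$ responses by $c$ turns $U$ into $U+c$. By (15), the laws of $U$ and $U+c$ are within $1/3$ in total variation.

If $V<c^2/12$, Chebyshev's inequality gives
$$\mathbb P(U<\theta+c/2)>2/3,\qquad\mathbb P(U+c<\theta+c/2)<1/3,$$
a contradiction. Thus $\tau^2/V$ is polynomially bounded, and Theorem 8 and Proposition 9 apply. ∎

Normality is a hypothesis of this corollary. We do not prove it for general CART forests.

**Case B: Honest forests ($k\log^pn=o(n)$).** Suppose that $k\sigma^2=o(n\sigma_1^2)$ and $U_1/\sqrt{V_1}\Rightarrow N$. Since $V\ge k\sigma_1^2/n$, condition (D) holds with $r=1$, and (a) follows.

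Wager and Athey [3] prove normality of the linear term and the bound $\sigma_1^2\gtrsim\tau^2/\log^pk$ for honest, regular, random-split trees on $[0,1]^p$, under their distributional assumptions. For those forests, $\widehat V$ is therefore ratio consistent whenever $k\to\infty$ and $k\log^pn=o(n)$.

With $M=\lfloor n/k\rfloor$ we have $MV\ge\sigma_1^2/2$. Any $R\gg\log^{2p}n$ then suffices, for a total of at most $Rn/k$ trees. By comparison, the infinitesimal-jackknife analysis in [5] uses $\gg n$ trees.

**Case C: No linear term ($k\to\infty$, $k=o(n)$).** Let the $X_i$ be uniform on a circle, and let the labels $Y_i$ be independent random signs. Predict each label in $S$ by the label of the next point of $S$ clockwise. The rescaled leave-one-out accuracy is
$$h(S)=\frac1k\sum_{i\in S}Y_iY_{\mathrm{next}_S(i)},$$
and $U$ estimates one point of the learning curve. Here $\sigma_1=0$, and $\sigma^2=1/k$ for $k\ge3$.

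After sorting the sample cyclically,
$$U=\frac1n\sum_i\sum_{s=1}^{n-1}w_sY_{(i)}Y_{(i+s)},$$
where $w$ is the law of the gap to the next sampled index. This law is deterministic and has mean $n/k$. At least half of its mass lies on $s\le2n/k$, so
$$V\ge\frac1n\sum_sw_s^2\ge\frac k{8n^2}.$$
Thus (D) holds with $r=2$. The symmetric matrix of the quadratic form has zero diagonal and operator norm at most $1/n=o(\sqrt V)$. For independent signs, this implies asymptotic normality [18]. Theorem 8 gives
$$\widehat V/V\to1,\qquad\widehat V_{\rm J}/V\to2\qquad\text{in }L^1 .$$

### 4.2 Sharpness of the range

**Case D: Nearly linear subsamples ($k=n^{1-o(1)}$).** The construction uses the familiar fact that $N_1\cos N_3+N_2\sin N_3$ is standard normal when $N_1,N_2,N_3$ are independent standard normals.

**Theorem 12.** *Let $k\le n/2$ be any sequence with $k=n^{1-o(1)}$. There are kernels $h$ and a law $P$ such that $\sigma^2\le n^{o(1)}V$ and $(U-\theta)/\sqrt V\Rightarrow N$, but $\widehat V/V$ does not tend to one in probability. If $k\asymp n$, then $\sigma^2=O(V)$. Moreover, there are laws $P_n'$ such that no estimator of $\operatorname{Var}U$ is ratio consistent under both $P$ and $P_n'$.*

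*Proof.* Under $P$, let $Z=(X,W,W')$ consist of three independent random signs. Choose $r_n\to\infty$ with $r_n\le k/2$ and $(2n/k)^{r_n}=n^{o(1)}$. For $|A|=d$ with $1\le d\le r_n$, put
$$f_A=e^{-1/2}n^{-d/2}\sum_{a\in A}\operatorname{Re}\big[\mathrm i^{d-1}(W_a-\mathrm iW'_a)\big]\prod_{b\in A\setminus\{a\}}X_b .$$
Let $h(S)=\sum_{A\subset S}f_A/\rho_{|A|}$, where the sum is over these sets. Then $U=\sum_Af_A$, and
$$V_d=e^{-1}n^{-d}d\binom nd\le\frac{e^{-1}}{(d-1)!},$$
with convergence to the upper bound for each fixed $d$. Hence $V\to1$. Also $\sigma^2\le\sum_{d\le r_n}(2n/k)^dV_d$, which gives both bounds on $\sigma^2$.

Let $\mathrm{He}_m$ denote the monic Hermite polynomials. The classical limit theorem for degenerate U-statistics [19] gives, jointly over any finite set of orders,
$$U_d\Rightarrow e^{-1/2}\operatorname{Re}\big[\mathrm i^{d-1}(N_1-\mathrm iN_2)\big]\frac{\mathrm{He}_{d-1}(N_3)}{(d-1)!}.$$
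The tails of $\sum_dV_d$ are uniformly small, and $\sum_m\mathrm i^m\mathrm{He}_m(y)/m!=e^{\mathrm iy+1/2}$. Therefore $U\Rightarrow N_1\cos N_3+N_2\sin N_3$, which is standard normal.

Obtain $P_n'$ by giving the sign $W$ the mean $n^{-1/2}$. The likelihood ratio of the whole sample has second moment $(1+1/n)^n\le e$ under $P$. Under $P_n'$, expand $U$ in orthogonal monomials of the centered variables. The monomials that contain a centered $W_a$ or a $W_a'$ contribute variance $1+o(1)$. Each monomial $X_bX_{b'}$ has coefficient $-e^{-1/2}(n-2)/n^2$. Thus
$$\liminf_n\operatorname{Var}_{P_n'}U\ge1+\frac1{2e}. \tag{16}$$
An estimator that tends to one in probability under $P$ also does so under $P_n'$. This proves the last assertion.

It remains to show that $\widehat V$ fails under $P$ itself. The variable $\Sigma_d=\sum_{j\ge1}J_j(h_d)$ is a sum of squares of polynomials of degree $d$ in independent signs. Each such polynomial $f$ satisfies $\|f\|_8\le7^{d/2}\|f\|_2$ by Bonami's inequality [20]. Since $d\le n/4$, (5) gives $\mathbb E\Sigma_d\le4^dV_d$. Hence $\|\Sigma_d\|_4\le28^dV_d$, and
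$$\|\widehat V\|_4^{1/2}\le\sum_d\|\Sigma_d\|_4^{1/2}\le\sum_{d\ge1}\Big(\frac{28^d}{(d-1)!}\Big)^{1/2}<\infty .$$
If $\widehat V\to1$ in probability under $P$, it would therefore converge in $L^2(P)$. The Cauchy–Schwarz inequality would give $\mathbb E_{P_n'}\widehat V\to1$. This contradicts unbiasedness and (16). ∎

## 5 Conclusion

This paper extends ratio consistency of the unbiased variance estimator past $k=\sqrt n$, with the following results.

1. For $k\le n^\beta$ with $\beta<1$, and a polynomially bounded ratio $\sigma^2/V$, asymptotic normality implies ratio consistency in $L^1$. The variance condition is automatic for regression forests under (15).
2. In the same range, normality is equivalent to concentration of the jackknife. The jackknife then inflates the variance by the mean Hoeffding order.
3. The first implication fails for every $k=n^{1-o(1)}$. Joint normality on overlapping subsamples, with $\sigma^2=O(V)$, suffices up to $k=n/2$.
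4. The consistency results carry over to matched-sample ensembles with an explicit number of learners.

We have not determined whether, under (D), consistency of $\widehat V$ alone forces normality. Theorem 8 gives this converse for the first term of its alternating expansion.

## Appendix A Proof of Proposition 2

The expansion of $\widehat V$ in (4) follows from (2) and the last statement of Lemma 1, because $J_0(h)=U^2$.

Let $\bar h_i$ be the average of $h(S)$ over the sets containing $i$. Then $U-U_{-i}=\frac k{n-k}(\bar h_i-U)$. The adjoint of $W_{1k}$ sends $h-U$ to $\binom{n-1}{k-1}(\bar h_i-U)_i$. Lemma 1 therefore gives
$$\binom{n-2}{k-1}|\Pi_1h|^2=\binom{n-1}{k-1}^2\sum_i(\bar h_i-U)^2 .$$
Hence
$$J_1(h)=\frac{(n-1)k^2}{n(n-k)^2}\sum_i(\bar h_i-U)^2=\widehat V_{\rm J}.$$

Next put $a(A)=\rho_dg_d(Z_A)$ for $|A|=d$, so that $h_d=\rho_d^{-1}W_{dk}a$. By Lemma 1, $J_j(h_d)=0$ for $j>d$. For $j\le d$, use
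$$\binom{k-j}{d-j}=\rho_d\binom nd\frac{(d)_j}{(k)_j},\qquad\binom{n-d-j}{k-d}=\rho_d\binom nk\frac{(n-k)_j}{(n-d)_j}$$
to obtain
$$J_j(h_d)=\binom nd\frac{(d)_j}{(n-d)_j}\,|\Pi_ja|^2 . \tag{17}$$
The entries of $a$ are centered and uncorrelated, with variance $V_d/\binom nd$. Thus
$$\mathbb EJ_j(h_d)=m_j\frac{(d)_j}{(n-d)_j}V_d .$$
Different Hoeffding orders are orthogonal, so $\mathbb EJ_j(h)=\sum_d\mathbb EJ_j(h_d)$ for $j\ge1$. Taking $j=1$ completes (4).

If $n$ is even and $k=n/2$, then $\sum_{j\ge0}J_j(h_d)$ is the average of $h_d(S)^2$, whose expectation is $V_d/\rho_d$. Applying this to any kernel with $V_d>0$ shows that
$$\sum_{j=0}^dm_j\frac{(d)_j}{(n-d)_j}=\frac{(n)_d}{(n/2)_d}$$
for all even $n\ge2d$. For fixed $d$, both sides are rational functions of $n$, so the identity holds for every $n\ge2d$. This proves the first inequality in (5). The second follows from $(k)_d/(n/2)_d\le(2k/n)^d$.

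Finally, the adjoint of $W_{jd}$ sends $a$ to $(\nabla_AU_d)_{|A|=j}$. By Lemma 1,
$$\Gamma_j(U_d)\ge\binom{n-2j}{d-j}|\Pi_ja|^2 .$$
For fixed $j\le d$, the ratio of the coefficient in (17) to $\binom{n-2j}{d-j}$ tends to one. This proves (6). ∎
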